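# The Hidden State a Local Processor Needs to Evade Symbolic Quick Error Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic quick error detection (SQED) verifies a processor without a specification, by comparing a program with a renamed duplicate. SQED is sound, but some faulty processors pass every test. We ask how much non-architectural state such a processor needs. We consider *local* processors, in which an instruction reads only its inputs and writes only its output. Tests may use any interleaving and any mapping between halves of the $n$ locations. A run is an *anomaly* if no instruction semantics, even one sensitive to operand aliasing, explains its final state. We prove that a local processor that has an anomaly of length $o(n/\log n)$ and passes all tests has at least $n/2-o(n)$ non-architectural bits. If no instruction of the anomaly overwrites one of its own inputs, the bound is $n-o(n)$, and $n$ bits suffice. Hiding an anomaly of length $d$ from tests of length at most $\ell$ requires $\Omega(\ell\log(n/\ell))$ bits, for $\ell$ between a constant multiple of $d\log d$ and $n/2$, and this order is optimal. If locality, interleaving, or the free choice of mapping is given up, two bits suffice.

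## I. Introduction

Formal verification of a processor usually starts from properties written by its designers. Symbolic quick error detection (SQED) [2], [3] avoids this step. It splits the registers and memory into two halves, runs the same program on both, and uses bounded model checking (BMC) to search for a program after which the halves disagree.

Lonsing, Mitra, and Barrett [1] gave SQED a formal foundation. They proved that it is sound for every specification, and that it finds each bug for which a test of a particular form exists. They obtained full completeness by adding single-instruction checks and two kinds of reset instructions. They also observed that, without resets, contrived designs escape even interleaved tests, although case studies had produced no such multi-instruction bug.

This leaves open what an escaping design must look like. We ask a quantitative version of that question: *how much hidden state does a processor need in order to misbehave and still pass every QED test?*

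Misbehavior has to be defined with care. A run that is correct for the wrong specification cannot be rejected by a check that knows no specification. We therefore consider *anomalies*, the runs whose final state is wrong for every specification.

Our **main results** concern local processors with $n$ locations and $h$ bits of non-architectural state, tested under all interleavings and all mappings. Suppose that such a processor has an anomaly of length $d$.

- If it passes all tests of length at most $\ell$, where $\ell$ lies between a constant multiple of $d\log d$ and $n/2$, then $h=\Omega(\ell\log(n/\ell))$. This order is optimal (Theorem 1).
- If it passes all tests and $d=o(n/\log n)$, then $h\ge n/2-o(n)$. If no instruction of the anomaly overwrites one of its own inputs, then $h\ge n-o(n)$. The value $h=n$ is attained (Theorem 2).

Below these thresholds, SQED is *relatively complete*: if a sound, specification-free check can reject the processor from the outcome of one short run, then SQED rejects it too. No resets, single-instruction checks, or connectivity assumptions are needed. The anomaly need not start in a QED-consistent state.

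As in [1], $n$ counts the whole address space. Our bounds are meaningful for large $n$ and say nothing about a 32-register core considered without memory.

We begin with an overview (Section II), then define the model (Section III) and anomalies (Section IV). We show that passing QED tests makes results reproducible within a run (Section V) and derive the bounds (Section VI). Related work and open questions follow (Sections VII and VIII).

## II. Overview

Three examples show what SQED does and does not see.

**Example 1 (An anomaly).** Suppose that the second of two consecutive multiplications is corrupted, as in [1, Example 3]. Execute $(\mathsf{MUL},x_3,(x_1,x_2))$ and then $(\mathsf{MUL},x_4,(x_1,x_2))$. The final values of $x_3$ and $x_4$ differ, which no meaning of $\mathsf{MUL}$ explains.

**Example 2 (A bug without an anomaly).** Suppose that whenever a run begins with $\mathsf{ADD}$, every later $\mathsf{MUL}$ computes one fixed wrong function. Three hidden states implement this bug. Each run is correct for some specification, so no single run exposes the bug to a specification-free check.

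**Example 3 (An anomaly that SQED misses).** Give each location a hidden bit that records whether it has served as a first operand. Let an instruction produce a wrong result if this bit is already set. The program of Example 1 is again an anomaly. In a QED test, however, both halves acquire the same bits and make the same errors.

We prove that the cost of Example 3 is essentially unavoidable. From an anomaly we extract one instruction that leaves an observable trace in the hidden state. We execute it at many places and show that the processor must remember where.

Example 2 shows the first difficulty: the behavior of a program in one run says nothing about its behavior in another. We therefore begin all runs with a common preamble that commits the processor to the results we need. The second difficulty is that an instruction may use three locations but leave a trace on only one. To reach one bit per location, we show that the locations without a trace can be reused.

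## III. Instruction and Processor Model

We use the model of [1]. A processor $\mathcal P$ has a set $V$ of at least two values, a set $L$ of $n$ locations with $n$ even, and a finite set $Q$ of non-architectural, or *hidden*, states. We write $h=\log|Q|$. All logarithms are binary.

A state is a pair $(\sigma,q)$ with $\sigma:L\to V$ and $q\in Q$. Initial states have an arbitrary $\sigma$ and a fixed hidden state $q_0$. An instruction $i=(op,x_0,(x_1,x_2))$ has an opcode, an output location $x_0$, and input locations $x_1,x_2$. It is *in-place* if $x_0\in\{x_1,x_2\}$. A total transition function $T$ maps a state and an instruction to the next state. A *program* is a finite instruction sequence.

**Definition 1 (Locality).** $\mathcal P$ is *local* if there is a function $\delta$ such that, for all states and all $i=(op,x_0,(x_1,x_2))$,
$$T((\sigma,q),i)=(\sigma[x_0:=a],q'),\quad\text{where }(a,q')=\delta(q,i,\sigma(x_1),\sigma(x_2)).$$

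The function $\delta$ is arbitrary, so errors may depend on addresses, data, and history in any way. Locality excludes corruption of non-output locations (the type-B bugs of [1]) and direct reads of non-input locations. In a local processor, a program neither changes nor depends on the locations it does not mention.

**Definition 2 (QED Test).** A *mapping* is a partition of $L$ into *original* and *duplicate* halves, together with a bijection $\pi$ from the first to the second. A *QED test* is an interleaving of a program $u$ on original locations with its renamed copy $\pi(u)$, in which every instruction of $u$ precedes its copy.

A state is *QED-consistent* if $\sigma(x)=\sigma(\pi(x))$ for all original $x$. A test *fails* if it leads from some QED-consistent initial state to a state that is not QED-consistent. Otherwise $\mathcal P$ *passes* it.

These are the interleaved tests of [1, Section VI-A]. The length of a test is its total number of instructions. Unless stated otherwise, "all tests" ranges over all mappings.

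## IV. Formalizing Anomalies

The *shape* of an instruction consists of its opcode and the equalities among its three locations. A *specification* $f$ assigns a function $V^2\to V$ to each shape. In the *ideal execution* under $f$, each instruction applies its function to its inputs and changes only its output. A processor is *correct* for $f$ if all executions from initial states are ideal. It is *single-instruction correct* if this holds for executions of length one.

In [1], the function depends only on the opcode. The two notions agree on programs that use each opcode in only one shape. We need shapes because duplication preserves them: even a processor without hidden state can treat two shapes differently and pass all tests.

**Definition 3 (Anomaly).** A *run* $(\sigma,w)$ is the execution of a program $w$ from $(\sigma,q_0)$. A specification *explains* the run if its ideal execution of $w$ from $\sigma$ ends with the same values in all locations. An *anomaly* is a run that no specification explains. Its length is $|w|$.

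**Proposition 1.** Every failing execution of a QED test is an anomaly. More generally, consider a check that sees only the program and the initial and final values of a run. If it never rejects a run of a processor that is correct for some specification, then it rejects only anomalies.

*Proof.* In an ideal execution of a QED test from a QED-consistent state, both halves perform the same computation on the same data. They therefore end with equal values. For the second claim, a run explained by $f$ is also a run of the processor that implements $f$ without hidden state. ∎

An ordinary bug gives an anomaly if the processor can later execute the same operations correctly in isolation.

**Proposition 2.** Let $\mathcal P$ be local, and suppose that $f$ does not explain a run of $w$. Extend this run by a program $v$ on other, suitably initialized locations. Suppose that every combination of shape and input values in the ideal execution of $w$ under $f$ occurs in an instruction of $v$ that shares no location with another instruction and writes the value prescribed by $f$. Then the extended run is an anomaly.

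*Proof.* A specification explaining the extended run agrees with $f$ on all these combinations. It therefore prescribes the same final values as $f$ on the locations of $w$, a contradiction. ∎

## V. Self-Consistency as Reproducibility

In this section and the next, $\mathcal P$ is local unless stated otherwise.

**Definition 4 (Job).** A *job* $J=(X,\alpha,u)$ consists of a finite set $X$ of locations, initial values $\alpha:X\to V$, and a program $u$ on $X$. Its size is $|J|=|X|+|u|$. A *part* of a job is its restriction to a set of locations that contains, for each instruction, either all or none of that instruction's locations.

We identify jobs that differ by a renaming of locations. We also identify jobs that differ only in the initial values of locations that are written before they are read. By locality, these values have no effect. To *place* a job is to choose locations in $L$ for it and give them its initial values at the start of the run.

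**Definition 5 (Catalogue).** A *catalogue* is a list of distinct jobs $J_1,\dots,J_k$, each placed twice, with all $2k$ placements disjoint. Its size is $2\sum_j|J_j|$. Its *preamble* starts in hidden state $q_0$ and executes the first and second copy of $J_1$, then those of $J_2$, and so on. The *record* $F(J_j)$ is the resulting valuation of the first placement of $J_j$.

To *catalogue* a job is to append it, on unused locations, unless it is already present. By locality, records do not depend on values outside the catalogue and do not change when it is extended. We may therefore choose new jobs after inspecting earlier records.

The next lemma is the only place where our lower bounds use QED tests.

**Lemma 1 (Replay).** Consider a catalogue of size $c$ and a job $K=(Y,\gamma,v)$ placed outside it, with $c+|Y|\le n/2$. Suppose that $\mathcal P$ passes all tests of length at most $2(c+|v|)$. Execute the preamble and then $v$. If a catalogued job $J$ is a part of $K$, then the locations of that part finally hold $F(J)$.

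*Proof.* Let $J=J_j$, and let $X\subseteq Y$ be the locations of the part. After changing initial values that have no effect, we may assume that $X$ and the first placement of $J$ start with the same values. We define a mapping $\pi$ as follows.

- For $a<j$, the first placement of $J_a$ is original and is mapped to the second.
- The first placement of $J_j$ is original and is mapped to $X$.
- The set $N$ of all remaining locations of the catalogue and of $Y$ is original. It is mapped to locations outside the catalogue and $Y$. There are enough of these, since $c+|Y|\le n/2$.
- The other locations are paired arbitrarily.

Choose the initial values outside the catalogue and $Y$ so that the initial state is QED-consistent. This does not affect the run.

Let $e$ be the subsequence of instructions of the run that act on $N$, and append $\pi(e)$ to the run. The original instructions are now the first copies of $J_1,\dots,J_j$, followed by $e$. The duplicate instructions are the second copies of $J_1,\dots,J_{j-1}$, then the instructions of $v$ on $X$, then $\pi(e)$. Every duplicate follows its original.

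We have obtained a QED test of length at most $2(c+|v|)$. Since it passes, $X$ ends with the same values as the first placement of $J$, namely $F(J)$. The appended instructions do not touch $X$. ∎

**Corollary 1.** Suppose that $\mathcal P$ passes all tests. Let $J$ and $K$ belong to a catalogue of size $c\le n/2-|K|$. If $J$ is a part of $K$, then $F(K)$ restricts to $F(J)$.

*Proof.* Execute another copy of $K$ after the preamble, and apply Lemma 1 to both $J$ and $K$. ∎

We next extract from an anomaly an instruction whose effect is not captured by the value it writes. Put
$$c_d=8d(\lceil\log d\rceil+4).$$

**Lemma 2 (Seed).** Suppose that $\mathcal P$ has an anomaly of length $d$ and that $c_d\le n$. Then some catalogue of size at most $c_d-8d$ contains jobs
$$A=(X,\alpha,i\,z),\qquad E=(R,\alpha|_R,i),\qquad B=(X,\alpha',z)$$
with $F(A)\ne F(B)$. Here $i\,z$ is a suffix of the anomaly's program, $|X|\le3d$, the set $R$ consists of the locations of $i$, and $\alpha'$ is $\alpha$ overwritten by $F(E)$ on $R$.

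*Proof.* Let the anomaly be $(\sigma,i_1\cdots i_d)$. Let $X$ be the set of locations it mentions, and put $\alpha_1=\sigma|_X$. Begin the catalogue with $A_1=(X,\alpha_1,i_1\cdots i_d)$, with its first copy placed on $X$ itself. Then $F(A_1)$ is the outcome of the anomaly.

For $j=1,\dots,d$, catalogue the job $E_j$ consisting of $i_j$ and its locations, with initial values taken from $\alpha_j$. Let $\alpha_{j+1}$ be $\alpha_j$ overwritten by $F(E_j)$. The job $E_j$ is determined by its shape and input values. Hence the recorded outputs extend to a specification, whose ideal execution takes $\alpha_1$ to $\alpha_{d+1}$. By Definition 3, $F(A_1)\ne\alpha_{d+1}$.

Put $A_j=(X,\alpha_j,i_j\cdots i_d)$ and catalogue $A_{d+1}$. Its program is empty, so its record is $\alpha_{d+1}$. Now perform a binary search. Given $a<b$ with $F(A_a)\ne F(A_b)$, catalogue the job at the midpoint and keep a half whose endpoints have different records. After at most $\lceil\log d\rceil$ steps, we have $F(A_j)\ne F(A_{j+1})$ for some $j$. Take $(A,E,B)=(A_j,E_j,A_{j+1})$.

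We have catalogued at most $\lceil\log d\rceil+2$ jobs of size at most $4d$, and at most $d$ jobs of size at most $4$. This gives the stated size. ∎

We call $i$ the *seed*. The notation of Lemma 2 remains in force below.

## VI. Relative Completeness and the State Threshold

We first make Example 3 precise. Fix a specification that depends only on opcodes, and a map $V\to V$ without fixed points. An instruction *errs* if it writes the image of the specified value under this map.

**Lemma 3 (Upper Bound).** Let $n\ge4$ and $1\le\ell\le n$. There is a local, single-instruction correct processor with $\sum_{j\le\ell}\binom nj$ hidden states that passes all tests of length at most $\ell$ and has an anomaly of length two without in-place instructions. For $\ell=n$, it passes all tests.

*Proof.* The hidden state is a set $H\subseteq L$ of size at most $\ell$, initially empty. In-place instructions execute correctly and leave $H$ unchanged. Any other instruction errs exactly if its first input lies in $H$. It then adds that input to $H$, provided $|H|<\ell$. A program of the form in Example 1 is an anomaly.

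If $\ell=n$ or the program has length at most $\ell$, the size limit has no effect. An instruction that is not in-place then errs exactly if an earlier such instruction had the same first input. In a QED test, this holds for the $j$th original instruction exactly if it holds for the $j$th duplicate. By induction on $j$, the two read and write equal values. ∎

Inserting no-operation instructions, as in the extended tests of [1], does not expose this processor. An instruction that never changes any value must be in-place, and so it also leaves $H$ unchanged.

For the lower bound, we make the processor remember a set of copies of the seed.

**Lemma 4 (Disjoint Copies).** Let $r=|R|$ and $c_d+rm\le n/2$. If $\mathcal P$ passes all tests of length at most $2(c_d+m)$, then
$$|Q|\ge\binom pm,\qquad p=\left\lfloor\frac{n-c_d}{r}\right\rfloor .$$

*Proof.* Outside the catalogue, choose $p$ disjoint copies of $R$, called *slots*, and a further copy $Z$ of $X\setminus R$. Initialize $Z$ according to $\alpha$.

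For each set $S$ of $m$ slots, define a run. Slots in $S$ start with $\alpha|_R$, and the other slots start with $\alpha'|_R$. Execute the preamble and then one copy of $i$ on each slot in $S$. Let $q_S$ be the resulting hidden state. By Lemma 1 applied to $E$, every slot now holds $\alpha'|_R$.

Suppose that $q_S=q_{S'}$ for $S\ne S'$. Choose a slot in $S\setminus S'$, and continue both runs by executing $z$ on this slot together with $Z$. By locality, the outcomes there agree.

On these locations, however, the first run contains $A$ as a part and the second contains $B$. After the preamble, each run involves at most $rm+3d$ locations and $m+d$ instructions. Lemma 1 therefore applies and gives the different outcomes $F(A)$ and $F(B)$. Hence the states $q_S$ are distinct. ∎

**Theorem 1.** Let $4c_d\le\ell\le n/2$.

- If a local processor has an anomaly of length $d$ and passes all QED tests of length at most $\ell$, under all mappings, then $h\ge\lfloor\ell/4\rfloor\log(n/\ell)$.
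- Some local processor with $h\le\ell\log(en/\ell)$ has an anomaly of length two and passes all these tests.

*Proof.* Apply Lemma 4 with $m=\lfloor\ell/4\rfloor$. Both $c_d+rm$ and $2(c_d+m)$ are at most $\ell$. Moreover, $p\ge\lfloor7n/24\rfloor\ge n/4$. Thus $|Q|\ge(p/m)^m\ge(n/\ell)^m$. The second claim follows from Lemma 3 and $\sum_{j\le\ell}\binom nj\le(en/\ell)^\ell$. ∎

Theorem 1 supplies a BMC bound. A local processor with an anomaly of length $d$ fails a test of length at most $4\max(c_d,\lfloor h\rfloor+1)$, provided this number is at most $n/2$.

### A. The Sharp Threshold

When the seed has three locations, Lemma 4 yields only about $n/3$ bits. To remove this loss, we let copies of the seed share locations. Until Theorem 2, we assume that $\mathcal P$ passes all tests and that the seed is not in-place.

The seed does not read its output, so we may take $\alpha=\alpha'$. Put $\beta=\alpha|_R=F(E)$, and call the elements of $R$ *roles*. A job is *headed* if its first instruction, its *head*, is a copy of $i$ whose locations start with the values $\beta$, role by role. Both $A$ and $E$ are headed.

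**Definition 6 (Detachment and Witness).** Let $J$ be headed and $W\subseteq R$. The headed job $J^W$ has one new location for each $\rho\in W$, with initial value $\beta(\rho)$. Its head uses this new location in role $\rho$. All old locations are kept, and all later instructions are unchanged. We write $J^\rho$ for $J^{\{\rho\}}$.

The job $J$ is a *witness* for $\rho$ if $J$ and $J^\rho$ are catalogued and their records differ on the locations of $J$.

A witness thus distinguishes a location that has served in role $\rho$ from an unused location with the same value.

**Definition 7 (Bundle).** Fix $t\ge1$ and $M\subseteq R$, and put $U=R\setminus M$. A *bundle* is a job consisting of $t$ consecutive copies of $i$, its *members*, with initial values given by $\beta$. All members use the same *shared* location for each role in $U$. Each member has its own *private* location for each role in $M$.

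For a headed job $J$ and $1\le s\le t$, the job $J\langle s\rangle$ is obtained from $J^U$ by replacing the head with a bundle whose $s$th member is that head. The private locations of the other members are new.

Note that the shared locations of $J\langle s\rangle$ are used only by the bundle. The next lemma says that we can choose $M$ so that every private role has a witness and sharing the other roles is harmless. All implied constants are absolute.

**Lemma 5 (Sharing).** Let $t\ge1$ and $\Delta=c_d+t(t+d)$, and let $\Delta$ be at most a sufficiently small constant times $n$. The catalogue can be extended to size $O(\Delta)$ so that, for some nonempty $M\subseteq R$:

1. Every $\rho\in M$ has a witness $J_\rho$ of size $O(t+d)$.
2. For every $J\in\{E\}\cup\{J_\rho,J_\rho^\rho:\rho\in M\}$ and every $s\le t$, the job $J\langle s\rangle$ is catalogued, and its record agrees with $F(J)$ on the locations of $J$.

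*Proof.* See the appendix. ∎

**Lemma 6.** Under the assumptions of Lemma 5, $h\ge n-O(\Delta+n/t+\log n)$.

*Proof.* Take $M$ and the witnesses from Lemma 5, and put $r=|M|$. If $U=\emptyset$, we use bundles with a single member. Property 2 then holds trivially, since $J\langle1\rangle=J$. Let $\tau$ be the number of members used, so that $\tau=1$ if $U=\emptyset$ and $\tau=t$ otherwise.

**Completing the catalogue.** Catalogue the bundle itself. It is a part of each $E\langle s\rangle$. By property 2 and Corollary 1, its record has the values $\beta$ on all private locations.

For $\rho\in M$, let $x_\mu$ denote the location of the head of $J_\rho$ in role $\mu$. Let $\mathcal K_\rho$ consist of all jobs obtained by replacing this head with a possibly empty sequence of disjoint bundles, subject to two conditions:

- Each bundle contains at least one $x_\mu$ with $\mu\in M\setminus\{\rho\}$, and every such $x_\mu$ that it contains is a private location in role $\mu$.
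- All other locations of the bundles are new.

If $U\ne\emptyset$, then $r\le2$ and $|\mathcal K_\rho|\le t+1$. If $U=\emptyset$, then $\tau=1$ and $|\mathcal K_\rho|=O(1)$. Catalogue all these jobs. Also reserve a set $Z$ with more locations than any $J_\rho$. Let $b=O(\Delta)$ be the size of the catalogue plus $|Z|$.

**A family of runs.** A bundle has $k=r\tau+|U|$ locations. Put
$$g=\left\lfloor\frac{n/2-b}{k}\right\rfloor,\qquad m=g\tau .$$
Outside the catalogue and $Z$, choose shared locations for $g$ bundles and, for each $\rho\in M$, a *pool* $L_\rho$ of $2m$ locations. These sets can be disjoint because $b+2gk\le n$. Initialize each of their locations to the value that $\beta$ assigns to its role.

Let $S=(S_\rho)_{\rho\in M}$ be a tuple of $m$-element sets $S_\rho\subseteq L_\rho$. Execute the preamble and then $g$ disjoint bundles whose private locations in role $\rho$ are exactly $S_\rho$. Call this run $S$, and call its final hidden state $q_S$. By Lemma 1, every pool location finally holds its initial value. Neither this fact nor $q_S$ depends on the values in $Z$.

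**The hidden states are distinct.** Suppose that $q_S=q_{S'}$ and $x\in S_\rho\setminus S'_\rho$. In run $S$, the location $x$ belongs to some member of a bundle, say the $s$th. Let $z'$ be the program of $J_\rho$ without its head.

We define two placements of the locations of $J_\rho$. The placement $\varphi$ sends each $x_\mu$ with $\mu\in M$ to the location of that member in role $\mu$, and sends all other locations into $Z$. In particular, $\varphi(x_\rho)=x$. The placement $\psi$ agrees with $\varphi$, except that it sends $x_\rho$ to a further location $y\in Z$. Initialize $Z$ as these placements require, so that $y$ holds $\beta(\rho)$.

Continue each of the runs $S$ and $S'$ by either $\varphi(z')$ or $\psi(z')$. We read the outcome through the placement used, as a valuation of the locations of $J_\rho$. Lemma 1 applies to all four runs because $b+gk\le n/2$.

In run $S$, the bundle containing $x$ forms the part $J_\rho\langle s\rangle$ together with $\varphi(z')$. Together with $\psi(z')$, it forms the part $J_\rho^\rho\langle s\rangle$. By properties 1 and 2, the two outcomes differ.

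In run $S'$, no bundle uses $x$ or $y$. For either placement, take the part formed by its image and all bundles that meet this image. The two parts differ only by renaming $x$ to $y$, so they are the same job of $\mathcal K_\rho$. The two outcomes therefore agree.

Runs $S$ and $S'$ end with the same hidden state and the same values on the pools and $Z$. By locality, each continuation has the same outcome after both runs. This is a contradiction.

**Counting.** We have $|Q|\ge\binom{2m}{m}^r$, and hence $h\ge2rm-3\log(n+1)$. Moreover,
$$2rm=2gk-2g|U|\ge n-2b-2k-2g|U|.$$
The term $2g|U|$ vanishes if $U=\emptyset$. Otherwise $k\ge t$ and $|U|\le2$, so it is at most $2n/t$. ∎

**Theorem 2.** There is an absolute constant $C$ such that the following holds with
$$\varepsilon=C\left(n^{2/3}+\sqrt{nd}+d\log d\right).$$
Let a local processor have an anomaly of length $d$ and pass all QED tests under all mappings.

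- Then $h\ge n/2-\varepsilon$.
- If the anomaly has no in-place instruction, then $h\ge n-\varepsilon$.

Conversely, for every even $n\ge4$, some local, single-instruction correct processor with $h=n$ passes all QED tests and has an anomaly of length two without in-place instructions.

*Proof.* The lower bounds are trivial if $\varepsilon\ge n$. Otherwise put $t=\lceil\min(n^{1/3},\sqrt{n/d})\rceil$. Then
$$\Delta+n/t+\log n=O\left(n^{2/3}+\sqrt{nd}+d\log d\right).$$
For large $C$, the size conditions of Lemmas 2 and 5 therefore hold, and $c_d\le n/2$.

If the seed is not in-place, Lemma 6 gives $h\ge n-\varepsilon$. This covers every anomaly without in-place instructions.

If the seed is in-place, then $r=|R|\le2$. Apply Lemma 4 with $m=\lfloor(n/2-c_d)/r\rfloor$. Since $p\ge2m$, we obtain
$$h\ge\log\binom{2m}{m}\ge n/2-c_d-2-\log(n+1)\ge n/2-\varepsilon .$$
The converse is Lemma 3 with $\ell=n$. ∎

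For $d=o(n/\log n)$, we have $\varepsilon=o(n)$. For such anomalies without in-place instructions, the threshold is therefore asymptotically one hidden bit per location.

### B. Necessity of the Assumptions

The linear cost depends on interleaving, on varying the mapping, and on both halves of locality.

**Proposition 3.** Let $n\ge6$, and let there be at least two opcodes. In each case below, some single-instruction correct processor with $h\le2$ passes all tests considered and has an anomaly of length at most three without in-place instructions.

1. The processor is local, but tests use one fixed partition of $L$.
2. The processor is local, but tests execute all originals before all duplicates.
3. Instructions may write to locations other than their output.
4. Instructions may read locations other than their inputs.

Some bound on $d$ is also necessary: a local processor with $n/2+1$ hidden states can pass all tests and have an anomaly of length $n/2$ without in-place instructions.

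*Proof.* See the appendix. ∎

## VII. Related Work

Self-consistency checking goes back to Jones, Seger, and Dill [4]. The closest work to ours is [1], from which we take the model and the test families. The first claim of Proposition 1 is its soundness argument, and Theorems 1 and 2 give a converse for local processors with little hidden state. That paper also raises the possibility of letting the model checker choose the mapping. For local processors and short anomalies, Theorem 2 and Proposition 3 show that this freedom raises the cost of evasion from two bits to a linear number.

Interleaved tests are implemented in [3] and [5]. The latter also applies SQED with symbolic starting states to hardware Trojans. S²QED [6] compares two processor instances with symbolic initial states. SEPE-SQED [7] and TIUP [8] address errors that affect both copies equally, by using semantic identities between programs.

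For accelerators, A-QED [9] and A-QED² [10] prove completeness from functional consistency and single-action correctness. They assume strong connectivity, or compare executions from arbitrary reachable states. G-QED [11] extends the approach to interfering designs. ITHICA [12] uses duplication to detect context-dependent errors in manufactured processors. To our knowledge, none of these works bounds the state needed to evade duplication tests.

Several of our proof tools are classical. Distinguishing states by continuations is the Myhill–Nerode argument [13]. The catalogue resembles an observation table in automata learning [14], although it is itself executed within the run. The binary search in Lemma 2 follows the counterexample analysis of Rivest and Schapire [15]. Lemma 5 is a hybrid argument, and a bundle is a sunflower in the sense of Erdős and Rado [16].

## VIII. Conclusion and Future Work

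A local processor cannot hide a short anomaly from all interleaved QED tests, under all mappings, unless its hidden state grows linearly with its address space. For anomalies without in-place instructions, the cost is asymptotically one bit per location. For tests of length $\ell$ in the range of Theorem 1, it has order $\ell\log(n/\ell)$.

We have not determined the constant for anomalies with in-place instructions. It lies between $1/2$ and $1$. The obstacle is that an in-place seed can destroy a value that the members of a bundle would need to share. It would also be useful to know how few mappings suffice for a linear bound, and whether the results extend to models with separate register and memory instructions.

## References

[1] F. Lonsing, S. Mitra, and C. Barrett, "A theoretical framework for symbolic quick error detection," FMCAD, 2020. arXiv:2006.05449.

[2] E. Singh, D. Lin, C. Barrett, and S. Mitra, "Logic bug detection and localization using symbolic quick error detection," IEEE TCAD, 2018. arXiv:1711.06541.

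[3] F. Lonsing et al., "Unlocking the power of formal hardware verification with CoSA and Symbolic QED," ICCAD, 2019.

[4] R. B. Jones, C.-J. H. Seger, and D. L. Dill, "Self-consistency checking," FMCAD, 1996.

[5] K. Ganesan et al., "Effective pre-silicon verification of processor cores by breaking the bounds of symbolic quick error detection," arXiv:2106.10392, 2021.

[6] M. R. Fadiheh et al., "Symbolic quick error detection using symbolic initial state for pre-silicon verification," DATE, 2018.

[7] Y. Li, Q. Yang, Y. Ci, and E. Tian, "SEPE-SQED: Symbolic quick error detection by semantically equivalent program execution," DAC, 2024. arXiv:2404.03172.

[8] Y. Li, Y. Ci, and Q. Yang, "TIUP: Effective processor verification with tautology-induced universal properties," arXiv:2404.17094, 2024.

[9] E. Singh et al., "A-QED verification of hardware accelerators," DAC, 2020.

[10] S. Chattopadhyay et al., "Scaling up hardware accelerator verification using A-QED with functional decomposition," FMCAD, 2021. arXiv:2108.06081.

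[11] S. Chattopadhyay et al., "G-QED: Generalized QED pre-silicon verification beyond non-interfering hardware accelerators," DAC, 2023.

[12] I. Vavelidou et al., "ITHICA: Intra-thread instruction checking approach for defect-induced silent data corruptions," arXiv:2605.15638, 2026.

[13] A. Nerode, "Linear automaton transformations," Proc. AMS, vol. 9, 1958.

[14] D. Angluin, "Learning regular sets from queries and counterexamples," Information and Computation, vol. 75, 1987.

[15] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," Information and Computation, vol. 103, 1993.

[16] P. Erdős and R. Rado, "Intersection theorems for systems of sets," J. London Math. Soc., vol. 35, 1960.

## Appendix: Proofs

*Proof of Lemma 5.* We use the following observation.

$(*)$ Suppose that a headed job $K$ and the job $K^W$ are catalogued, and that their records differ on the locations of $K$. Then cataloguing at most two more jobs gives a witness of size at most $|K|+2$ for some role in $W$.

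To see this, detach the roles of $W$ one at a time and catalogue the intermediate jobs. Two consecutive records differ on the locations of $K$, and the earlier of these two jobs is a witness.

The head of $A^R$ uses only new locations, so $B$ is a part of $A^R$. Catalogue $A^R$. By Corollary 1, its record on $X$ is $F(B)\ne F(A)$. By $(*)$, some role has a witness. Let $M$ initially consist of this role.

We now proceed in rounds. In each round, form bundles with the current $M$ and catalogue all jobs $J\langle s\rangle$ listed in property 2. If the property holds, stop. Otherwise fix $J$ and $s$ for which it fails.

For $1\le a\le s$, obtain the headed job $K_a$ from $J\langle s\rangle$ by deleting the first $a-1$ members and their private locations. Catalogue every job in the chain
$$J\langle s\rangle=K_1,\ K_1^U,\ K_2,\ K_2^U,\ \dots,\ K_s,\ K_s^U,\ J^U,\ J .$$
Each of these jobs contains the locations of $J$. We compare their records on those locations.

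For $a<s$, the head of $K_a^U$ shares no location with another instruction. Removing it and its locations leaves $K_{a+1}$, which is therefore a part of $K_a^U$.

In $K_s^U$, the members after the head share no location with the head or with $J$. Removing these members, their private locations, and the old shared locations leaves $J^U$. Hence $J^U$ is a part of $K_s^U$.

By Corollary 1, the records agree across all these steps. The records at the two ends of the chain differ. They must therefore differ across one of the remaining steps, each of which joins a headed job $K$ to $K^U$. In particular, $U\ne\emptyset$. By $(*)$, we obtain a witness for a role in $U$. Add this role to $M$ and begin the next round. Earlier witnesses remain valid because records never change.

Since $|R|\le3$, there are at most three rounds. The maximum witness size grows by $O(t)$ per round, and each round catalogues $O(t)$ jobs of size $O(t+d)$. The total size is thus $O(\Delta)$. By the assumption on $\Delta$, all placements fit and every use of Corollary 1 is justified. ∎

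*Proof of Proposition 3.* In each construction, instructions execute correctly unless stated otherwise.

**Case 1.** Keep one bit for each half of the fixed partition, recording whether an instruction has written to that half. An instruction errs if the bit for its output is already set. In a QED test, the $j$th original and the $j$th duplicate both err exactly when $j\ge2$, so the test passes. A program of the form in Example 1, with both outputs in one half, is an anomaly.

**Case 2.** Call two of the opcodes $\mathsf{ADD}$ and $\mathsf{MUL}$. If the run begins with $\mathsf{ADD}$, let every $\mathsf{MUL}$ that directly follows a $\mathsf{MUL}$ err. This takes four hidden states. In a test $u\,\pi(u)$, either nothing errs or both $u$ and $\pi(u)$ begin with $\mathsf{ADD}$. In the latter case, they err at the same positions. An $\mathsf{ADD}$ followed by two $\mathsf{MUL}$s, with two common inputs and three further locations as outputs, is an anomaly.

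**Case 3.** Fix $a\in V$. From the second instruction on, let every instruction set all locations to $a$. This takes two hidden states, and every nonempty test ends in a QED-consistent state. Any two-instruction run in which an unmentioned location starts with another value is an anomaly.

**Case 4.** Let the first instruction check whether exactly one location holds $a$. If so, let all later instructions err. This takes three hidden states. The condition never holds in a QED-consistent state, so all tests pass. From a state satisfying it, a program of the form in Example 1 is an anomaly.

**Long anomalies.** Fix a program $w$ of $n/2$ instructions with one opcode, the same ordered pair of distinct inputs, and $n/2$ further locations as outputs. If a test began with $w$, all these $n/2+2$ locations would lie in one half, which is impossible. Let the processor err only on the last instruction of $w$, and only if the run begins with $w$. This takes $n/2+1$ hidden states. All tests pass, but $w$ leaves different values in its first and last outputs and is therefore an anomaly. ∎
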